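# Performance versus Parity-Check Density at Finite Block Lengths: Matching Bounds under Maximum-Likelihood Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a sparse parity-check matrix limits the dimension of a binary linear code of length $n$. The channel is memoryless, binary-input and output-symmetric with capacity $0<C<1$, decoding is maximum-likelihood, and the block error probability is fixed. For all sufficiently large lengths and densities, the largest dimension equals the third-order normal approximation minus an explicit loss $D$, up to $O(1+\sqrt{D\log n}+D/d)$ bits. Here $d$ is the average check degree that the density allows at capacity, and it may grow with $n$. The loss $D$ is given by the series in the infinite-length bound of Wiechman and Sason. It follows that the optimal second-order rate is attained if and only if $d-\frac12\log_{1/g}n\to\infty$, where $g=\mathbb E\tanh^2(L/2)$ and $L$ is the log-likelihood ratio of the channel. The degree $\log_{1/g}n$ suffices to come within a bounded number of bits of the best unconstrained code.

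## 1 Introduction

The work done in one iteration of message-passing decoding is proportional to the number of ones in the parity-check matrix. This number, divided by the dimension of the code, is the *parity-check density*. A low-density parity-check (LDPC) code falls short of capacity because its matrix is sparse, and also because its length is finite. Each loss has been studied extensively. Sason and Wiechman [12] analyze the first at infinite length, and single out the finite-length tradeoff as a central problem that was then out of reach. We address it through two questions.

*Question 1: What is the largest dimension of a binary linear code with a given length, block error probability and parity-check density?*

*Question 2: How fast must the density grow with the length for LDPC codes to match the finite-length performance of the best codes?*

Gallager [4] proved that checks of bounded degree force a gap to capacity on the binary symmetric channel (BSC), even under maximum-likelihood (ML) decoding. Burshtein *et al.* [3] extended this to memoryless binary-input output-symmetric (MBIOS) channels. Sason and Urbanke [11] deduced that a fractional gap $\varepsilon$ requires density of order $\log\frac1\varepsilon$, and showed that this order is achievable. Wiechman and Sason [12], [14] sharpened the bounds by using unquantized log-likelihood ratios (LLRs). Such bounds can be applied at finite length through Fano's inequality [10], but they then miss the loss caused by fluctuations of the noise.

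For unconstrained codes that loss has order $\sqrt n$, and its coefficient is determined by the channel dispersion [8]. For symmetric channels with finite output alphabets, the expansion is known up to a bounded remainder [1], [8], [13]. Yang and Meng [15] and Liu and Effros [6] gave finite-length achievability bounds for LDPC ensembles, which reach the optimal second-order term for suitably growing degrees. In the other direction, Polyanskiy and Verdú [9] bound the divergence of a code's output distribution from the capacity-achieving one. On channels such as the BSC, this combines with [14] to give a converse with a remainder of order $\sqrt n$, as large as the dispersion term itself. We know of no earlier matching bounds for either question.

We show that the two losses add, up to a remainder that is negligible relative to the sparseness loss whenever the density tends to infinity and that loss is much larger than $\log n$. The converse holds for every code, with no restriction on its column weights or cycles. It is matched by a simple random ensemble.

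The results concern ML decoding, a fixed error probability, and graphs without state nodes. The last restriction matters, since punctured nodes allow capacity to be achieved with bounded degrees [5], [7].

Section 2 states the results. Section 3 proves the converse, Section 4 analyzes the ensemble, and Section 5 combines them.

## 2 Results for an MBIOS Channel

Fix an MBIOS channel with $0<C<1$ and a block error probability $\delta\in(0,1)$. Logarithms are to base two unless indicated otherwise. The positive constants $A,c$, and all implied constants, depend only on the channel and on $\delta$. They may change between occurrences, and $n$ is always sufficiently large.

Bits are sent as $\pm1$, with the zero codeword sent as $\mathbf 1$. Let $\tau=\tanh(L/2)$, where $L$ is the LLR given the input $+1$. Then $C=\mathbb E\log(1+\tau)$. Put
$$V=\operatorname{Var}\log(1+\tau),\qquad g_p=\mathbb E\tau^{2p},\qquad g=g_1 .$$
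We have $V>0$ and $0<g<1$. Set $\kappa=0$ if $\tau\in\{0,1\}$ almost surely, that is, if the channel is equivalent to a binary erasure channel (BEC). Otherwise set $\kappa=1$; in this case $g_2<g$. With $Q$ denoting the Gaussian tail function, the normal approximation is
$$K_n=nC-\sqrt{nV}\,Q^{-1}(\delta)+\frac{\kappa}{2}\log n .$$
The best unconstrained code carries $K_n+O(1)$ bits. This is known for finite output alphabets, and the proofs below also give it in general.

For integers $j\ge0$ define
$$\psi(j)=\frac{1}{2\ln 2}\sum_{p=1}^{\infty}\frac{g_p^{\,j}}{p(2p-1)},\tag{1}$$
and interpolate linearly between integers. This is the series of [12, Theorem 2.1]. The function $\psi$ is convex and decreasing. Since $g^j/(2\ln2)\le\psi(j)\le g^j$ and $\psi(j+1)\le g\psi(j)$, the slope of $-\ln\psi$ lies between two positive constants.

Let $k^*(n,\Delta)$ be the largest dimension $k$ of a binary linear code of length $n$ that has ML block error probability at most $\delta$ and a parity-check matrix with at most $\Delta k$ ones. The matrix need not have full rank. Write
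$$d=\frac{\Delta C}{1-C},\qquad D=n(1-C)\,\psi(d).$$
Thus $D$ has order $ng^d$.

*Theorem 2.1:* There are constants $A,\Delta_0,n_0$ such that, for all $n\ge n_0$ and $\Delta\ge\Delta_0$,
$$-A\Bigl(1+\sqrt D+\frac Dd\Bigr)\ \le\ k^*(n,\Delta)-(K_n-D)\ \le\ A\Bigl(1+\sqrt{D\log n}\Bigr).$$

The constants do not depend on $\Delta$, so the theorem applies to densities that grow with the length. This answers Question 2.

*Corollary 2.1:* Let $\Delta=\Delta_n\ge\Delta_0$, and let $n\to\infty$.

(a) We have $k^*=K_n-o(\sqrt n)$ if and only if $d-\frac12\log_{1/g}n\to\infty$. If $\sqrt n\,(1-C)\psi(d)\to\lambda<\infty$, then
$$k^*=nC-\sqrt n\,\bigl(\sqrt V\,Q^{-1}(\delta)+\lambda\bigr)+o(\sqrt n).$$

(b) We have $k^*=K_n+O(\log n)$ if and only if $d\ge\log_{1/g}\frac{n}{\log n}-O(1)$.

(c) If $d\ge\log_{1/g}n-O(1)$, then $k^*=K_n+O(1)$.

We do not prove that the condition in (c) is necessary. By (b), it can be relaxed by at most $O(\log\log n)$. Also, at a fixed density the remainder $D/d$ is linear in $n$, so the theorem does not determine the $\sqrt n$ term in that regime.

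The theorem can also be solved for the density. For $\delta<\frac12$, the shortest unconstrained codes of rate $(1-\varepsilon)C$ have length asymptotic to $n_\varepsilon=V\bigl(Q^{-1}(\delta)/(\varepsilon C)\bigr)^2$.

*Corollary 2.2:* Fix $\delta<\frac12$ and $\beta>1$. As $\varepsilon\to0$, the least density of a linear code of length $\lceil\beta n_\varepsilon\rceil$, rate at least $(1-\varepsilon)C$ and ML block error probability at most $\delta$ is
$$\frac{1-C}{C}\ \psi^{-1}\!\left(\frac{\varepsilon C\,(1-\beta^{-1/2})}{1-C}\right)+o(1).$$

The two sides of Theorem 2.1 come from the next two statements. We identify a parity check with its support.

*Theorem 2.2:* Suppose that a binary linear code of length $n$ and dimension $k$ has ML block error probability at most $\delta$. Let $\mathcal H$ be any linearly independent set of its parity checks, and put $D_{\mathcal H}=\sum_{U\in\mathcal H}\psi(|U|)$. Then
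$$k\le K_n-D_{\mathcal H}+A\min\Bigl\{\sqrt n,\ 1+\sqrt{D_{\mathcal H}\log n}\Bigr\}.$$

Taking all rows of a full-rank matrix, dividing by $n$ and passing to the limit gives the rate bound of [12, Corollary 2.1], here for every block error probability $\delta<1$.

*Theorem 2.3:* There is a constant $a_0$ with the following property. Let $m$ be an integer with $(1-C)n/2\le m\le n$, let $a_0\le a_R\le3\log_{1/g}n$, and put $\mu=m\psi(a_R)$. Then some $m\times n$ binary matrix with at most $ma_R$ ones defines a code whose ML block error probability is at most
$$Q\!\left(\frac{m-n(1-C)+\frac\kappa2\log n-\mu-A\mu/a_R}{\sqrt{nV}}\right)+A\sqrt{\frac{1+\mu}{n}} .$$

**Numerical Results**: Table I evaluates the degrees in Corollary 2.1 for two channels with $C\approx\frac12$, where $d\approx\Delta$. On the BEC of the table, $\psi(d+1)=\psi(d)/2$. Corollary 2.2 then shows that using the length $4n_\varepsilon$ asymptotically adds exactly 1 to the density, compared with the limit $\beta\to\infty$.

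| Channel | $g$ | $\frac12\log_{1/g}n$ | $\log_{1/g}n$ |
|---|---|---|---|
| BEC, erasure probability 0.5 | 0.5 | $0.721\ln n$ | $1.443\ln n$ |
| BSC, crossover probability 0.11 | 0.6084 | $1.006\ln n$ | $2.012\ln n$ |

TABLE I. Critical degree for the optimal second-order rate, and a sufficient degree for a bounded loss.

## 3 The Converse

We use three standard facts here and in Section 4. The symbols $\mathbb P$ and $\mathbb E$ refer to the transmission of $\mathbf 1$, and $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$ is a sufficient statistic for the output.

1. Let $\mathbb P^*$ be the law of $\boldsymbol\tau$ under independent uniform inputs. It is invariant under sign changes. Under the input $x$, the density of $\boldsymbol\tau$ with respect to $\mathbb P^*$ is $\prod_i(1+x_i\tau_i)$.

2. Put $t_U=\prod_{i\in U}\tau_i$. Given $|t_U|=u>0$, we have $t_U=-u$ with probability $(1-u)/2$. Hence $\mathbb E\tau^{2p-1}=g_p$ and $\mathbb E\log(1+t_U)=\psi(|U|)$.

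3. The variables $\xi_i=\log(1+\tau_i)$ have all moments. Put $T=\sum_i\xi_i$. By the Berry–Esseen theorem, uniformly in $y$,
$$\mathbb P(T\le y)=Q\Bigl(\frac{nC-y}{\sqrt{nV}}\Bigr)+O(n^{-1/2}).\tag{2}$$
In particular, $T$ lies in any given unit interval with probability $O(n^{-1/2})$.

The proof follows the meta-converse method of [8], with an auxiliary output distribution built from the parity checks. This replaces the information density $T$ by $T-\sum_U\log(1+t_U)$. The subtracted terms depend on one another and on $T$, and the main task is to control this dependence.

### 3.1 Fluctuations of the parity checks

Consider a list of at most $n$ subsets of $\{1,\dots,n\}$, each of size at most $\sqrt n$. Repeated and empty sets are allowed. Define
$$Z=\sum_U\log(1+t_U),\qquad J=T-Z,$$
$$\Lambda=\sum_U|U|g^{|U|},\qquad \Sigma=\sum_{U\cap U'\ne\emptyset}g^{|U\cup U'|},\qquad \sigma=\bigl\lceil\sqrt{1+\Lambda+\Sigma}\,\bigr\rceil .$$
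The sum defining $\Sigma$ is over ordered pairs of entries, including the diagonal. Note that $\Lambda=O(n)$. Let $\mathcal E\ge0$ be independent of $\boldsymbol\tau$, with $\mathbb P(\mathcal E>u)=2^{-u}$.

*Lemma 3.1:* There is a number $\gamma\le nC-\sqrt{nV}Q^{-1}(\delta)-\mathbb EZ+O(\sigma)$ such that
$$\mathbb P(J+\mathcal E\le\gamma)\ge\delta+n^{-1/2}.$$

*Proof:* We first show that, uniformly in $y$,
$$\mathbb E\bigl[(Z-\mathbb EZ)^2\,1\{|T-y|\le1\}\bigr]=O(\sigma^2/\sqrt n).\tag{3}$$
Write $\ln(1+t)=t+r(t)$. It suffices to prove (3) with $Z-\mathbb EZ$ replaced by
$$Y=\sum_U\bigl(f(t_U)-\mathbb Ef(t_U)\bigr),$$
for each of the two functions $f(t)=t$ and $f(t)=r(t)$.

Let $\varphi(s)=\mathbb Ee^{\mathrm is\xi_1}$. Choose $s_0\le1$ so that $\frac12\le|\varphi(s)|\le e^{-cs^2}$ for $|s|\le s_0$. For such $s$, the functional
$$\mathbb E_sF=\varphi(s)^{-n}\,\mathbb E[Fe^{\mathrm isT}]$$
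is integration against a product of complex measures, each of total mass one. With $\theta=e^{A\sqrt n|s|}$, we claim that
$$\begin{aligned}
|\mathbb E_sf(t_U)|&\le A\theta\, g^{|U|},\\
|\mathbb E_sf(t_U)-\mathbb Ef(t_U)|&\le A\theta\,|s|\,|U|\,g^{|U|},\\
|\mathbb E_s[f(t_U)f(t_{U'})]|&\le A\theta\, g^{|U\cup U'|}.
\end{aligned}\tag{4}$$
For $f(t)=t$, these follow by factorization, since $\mathbb E_s\tau_i$ and $\mathbb E_s\tau_i^2$ both equal $g(1+O(|s|))$.

For $f=r$, put $\omega(t)=1+\max\{0,-\ln(1+t)\}$. On $(-1,1]$ we have
$$|r(t)|\le t^2\omega(t),\qquad \omega(tt')\le\omega(t)\omega(t').$$
Fact 2 gives $\mathbb E[t_U^2\omega(t_U)^2]\le Ag^{|U|}$, because $(1-u)\omega(-u)^2$ is bounded on $[0,1)$. Splitting off one index $i\in U$, or splitting $U\cup U'$ into $U\cap U'$, $U\setminus U'$ and $U'\setminus U$, therefore gives
$$\mathbb E\bigl[|r(t_U)|(1+|\xi_i|)\bigr]\le Ag^{|U|},\qquad \mathbb E|r(t_U)r(t_{U'})|\le Ag^{|U\cup U'|}.$$
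On a set $I$ of at most $2\sqrt n$ coordinates, the density of $\mathbb E_s$ is $\prod_{i\in I}\bigl(e^{\mathrm is\xi_i}/\varphi(s)\bigr)$. Its modulus is at most $\theta$. By telescoping, it differs from one by at most $A\theta|s|\sum_{i\in I}(1+|\xi_i|)$. This proves (4).

Functions of disjoint sets of coordinates factorize under $\mathbb E_s$. Expanding $Y^2$ into a squared mean and covariances, (4) gives
$$|\mathbb E_sY^2|\le A\theta^2(s^2\Lambda^2+\Sigma).\tag{5}$$
The Fejér kernel $\int_{-s_0}^{s_0}(1-|s|/s_0)e^{\mathrm isu}\,ds$ is nonnegative, and is at least $s_0/2$ for $|u|\le1$. Hence
$$\mathbb E\bigl[Y^21\{|T-y|\le1\}\bigr]\le A\int_{-s_0}^{s_0}e^{-cns^2}\theta^2(s^2\Lambda^2+\Sigma)\,ds=O\Bigl(\frac{\Lambda^2/n+\Sigma}{\sqrt n}\Bigr).$$
Since $\Lambda=O(n)$, this proves (3).

Split the range of $|T-y|$ into unit intervals. By (2), (3) and Markov's inequality,
$$\mathbb P\bigl(|T-y|\le|Z-\mathbb EZ|\bigr)\le\frac A{\sqrt n}\Bigl(\sigma+\sum_{i\ge\sigma}\frac{\sigma^2}{i^2}\Bigr)=O(\sigma/\sqrt n).$$
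So replacing $Z$ by its mean changes the distribution function of $J$ by $O(\sigma/\sqrt n)$. Applying (2) and averaging over $\mathcal E$ gives
$$\mathbb P(J+\mathcal E\le\gamma)\ge Q\Bigl(\frac{nC-\mathbb EZ-\gamma}{\sqrt{nV}}\Bigr)-O(\sigma/\sqrt n).$$
This proves the lemma when $\sigma\le c\sqrt n$ for a sufficiently small constant $c$.

If $\sigma>c\sqrt n$, then (5) at $s=0$ gives $\operatorname{Var}(J+\mathcal E)=O(\sigma^2)$. The dispersion term is also $O(\sigma)$, so Chebyshev's inequality suffices. ∎

### 3.2 Shortening the code

For an arbitrary matrix $\Sigma$ can be very large, for example when one bit occurs in every check. We remove such bits by an extremal choice, similar to the passage to a spread family in sunflower arguments [2].

Discard the checks in $\mathcal H$ of weight greater than $\sqrt n$. This changes $D_{\mathcal H}$ by $O(1)$. Choose a set $S$ of coordinates that maximizes
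$$\sum_{U\in\mathcal H}\psi(|U\setminus S|)-4|S| .$$
Apply the notation of Section 3.1 to the list of sets $\bar U=U\setminus S$, and write $\mathbb EZ=D_{\mathcal H}+u$. Comparing $S$ with the empty set gives
$$4|S|\le u.\tag{6}$$

Next compare $S$ with $S\cup\bar U'$. If $\bar U$ meets $\bar U'$, the first term of (1) shows that
$$\psi(|\bar U\setminus\bar U'|)-\psi(|\bar U|)\ge\frac{1-g}{2\ln2}\,g^{|\bar U\setminus\bar U'|}.$$
By maximality, the sum of these increments over $U$ is at most $4|\bar U'|$. Multiplying by $g^{|\bar U'|}$ and summing over $U'$ gives $\Sigma=O(\Lambda)$.

Sets of size at most $2\log_{1/g}n$ contribute $O(\mathbb EZ\log n)$ to $\Lambda$, and the others contribute $O(1)$. Therefore
$$\sigma\le A\min\Bigl\{\sqrt n,\ 1+\sqrt{(D_{\mathcal H}+u)\log n}\Bigr\}.\tag{7}$$

### 3.3 Proof of Theorem 2.2

Let $\mathcal C'$ be the subcode whose bits in $S$ are zero. It has at least $2^{k-|S|}$ codewords and satisfies every check $\bar U$. Its ML error probability is at most $\delta$, because revealing the bits in $S$ to the original decoder leaves a coset of $\mathcal C'$ to be decoded.

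The function $q(\boldsymbol\tau)=\prod_U(1+t_{\bar U})$ is invariant under multiplication of $\boldsymbol\tau$ by codewords of $\mathcal C'$. In its expansion, a subfamily of $\mathcal H$ has zero mean under $\mathbb P^*$ unless its sum modulo two is supported in $S$. By linear independence there are at most $2^{|S|}$ such subfamilies, and each contributes at most one. Thus $\mathbb E^*q\le2^{|S|}$.

Let $\chi_x$ be the indicator of the decoding region of $x\in\mathcal C'$, and put
$$\chi(\boldsymbol\tau)=\frac1{|\mathcal C'|}\sum_{x\in\mathcal C'}\chi_x(x\boldsymbol\tau),$$
where the product $x\boldsymbol\tau$ is taken coordinatewise. Then $0\le\chi\le1$ and $\mathbb E\chi\ge1-\delta$. By Fact 1 and the invariance of $q$,
$$\mathbb E[2^{-J}\chi]\le\mathbb E^*[q\chi]=\frac{\mathbb E^*q}{|\mathcal C'|}\le2^{2|S|-k}.$$
For $\gamma$ as in Lemma 3.1, the left side is at least $2^{-\gamma}(\mathbb P(J\le\gamma)-\delta)\ge2^{-\gamma}n^{-1/2}$. When $\kappa=1$ this proves
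$$k\le\gamma+\frac\kappa2\log n+2|S| .\tag{8}$$
If $\mathcal H$ is empty, this argument does not use linearity. It then gives the bound $K_n+O(1)$ for unconstrained codes.

On the BEC, $T$ is the number of unerased positions, and $Z$ counts the checks $\bar U$ supported on them. These checks span a space of dimension at least $Z-|S|$. So $\mathcal C'$ has at most $2^{J+|S|}$ distinct restrictions to the unerased positions, and
$$1-\delta\le\mathbb E\min\{1,2^{J+2|S|-k}\}=\mathbb P(J+\mathcal E>k-2|S|).$$
Lemma 3.1 now gives (8) with $\kappa=0$.

Combining (6), (8) and the bound on $\gamma$,
$$k\le K_n-D_{\mathcal H}-\frac u2+O(\sigma).$$
By (7) the remainder is $O(\sqrt n)$. Since $A\sqrt{u\log n}-u/2\le A^2\log n$, the last two terms together are also at most $O(\sqrt{D_{\mathcal H}\log n}+\log n)$. This proves the theorem when $D_{\mathcal H}\ge\log n$. Otherwise $D_{\mathcal H}\le\sqrt{D_{\mathcal H}\log n}$, and the theorem follows from the bound $k\le K_n+O(1)$ for the empty family. ∎

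## 4 An Ensemble Matching the Converse

### 4.1 Construction

Put $j=\lfloor a_R\rfloor$ and $M=\lceil n/j\rceil$. The constant $a_0$ is chosen so that all estimates below that require $j$ to be large hold. Recall also that $j=O(\log n)$.

The first $3M$ rows form three independent *layers*, as in Gallager's ensemble [4]. Each layer is a uniformly permuted partition of the coordinates into $M$ checks of size $j$ or $j-1$.

The other $m'=m-3M\ge(1-C)n/4$ rows are independent, and we call them *free*. Each is the sum modulo two of independent uniformly chosen unit vectors. There are $j+1$ summands in $\lfloor(a_R-j)m'\rfloor$ of these rows, and $j$ in the rest. The matrix has at most $ma_R$ ones.

For $x\in\{\pm1\}^n$, let $w$ be its number of entries $-1$, and put
$$v_0=1-\frac{2w}n,\qquad \ell(x)=\sum_i\log\frac{1+x_i\tau_i}{1+\tau_i}.$$
An ML error requires a codeword $x\ne\mathbf 1$ with $\ell(x)\ge0$. We bound the probability of this event, averaged over the ensemble.

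### 4.2 Codewords of low or high weight

For a sufficiently small constant $\alpha>0$, the weights outside $[\alpha n,(1-\alpha)n]$ contribute $O(n^{-1/2})$. There are three ranges.

First let $w\le n/(120j^3)$. If $x$ satisfies a layer, its support can be matched in pairs that lie in common checks. This requires $w$ to be even, and has probability at most
$$(w-1)!!\,\Bigl(\frac j{n-w}\Bigr)^{w/2}\le(2wj/n)^{w/2}.$$
The expected number of nonzero codewords in this range is thus at most
$$\sum_{w\ge2}\binom nw(2wj/n)^{3w/2}\le\sum_{w\ge2}(60j^3w/n)^{w/2}=O(j^3/n),$$
where both sums are restricted to the range.

Next let $n/(120j^3)<w<\alpha n$. A free row is satisfied with probability at most
$$\frac{1+v_0^j}2\le\exp\Bigl(-\frac13\min\{1,jw/n\}\Bigr).$$
With $h$ denoting the binary entropy function, $\ln\binom nw\le\min\{w\ln(120ej^3),\,nh(\alpha)\}$. For small $\alpha$ and large $j$, the expected number of codewords in this range is therefore at most $ne^{-cn/j^2}$.

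Finally let $w>(1-\alpha)n$. Then $\mathbb P(\ell(x)\ge0)\le B^w$, where $B<1$ is the Bhattacharyya constant. The total contribution is at most $2^{nh(\alpha)}B^{(1-\alpha)n}$, which is exponentially small for small $\alpha$.

### 4.3 Codewords of intermediate weight

Call $x$ *central* if $|v_0|\le1-2\alpha$.

*Lemma 4.1:* A central word satisfies a layer with probability at most $A\,2^{-M}\exp(M|v_0|^{j-1})$.

*Proof:* Fix the partition, and let $X$ have independent $\pm1$ entries of mean $v_0$. Let $\mathcal A$ be the event that $X$ satisfies the layer. The required probability is
$$\frac{\Pr(\mathcal A,\ X\text{ has weight }w)}{\Pr(X\text{ has weight }w)} .$$
The denominator is at least $c/\sqrt n$. For large $j$,
$$3^{-M}\le\Pr(\mathcal A)\le2^{-M}\exp(M|v_0|^{j-1}).$$

Choose at least $n/3$ disjoint pairs of coordinates, each inside a check. Condition on the product of each pair and on all unpaired entries. This determines whether $\mathcal A$ occurs. If at least $n/12$ pairs have product $+1$, the conditional probability of weight $w$ is $O(n^{-1/2})$. Indeed, each such pair independently has weight $0$ or $2$, with both probabilities bounded below.

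Fewer than $n/12$ such pairs occur with probability at most $e^{-cn}$, which is at most $\Pr(\mathcal A)/\sqrt n$ for large $j$. Hence the numerator is $O(\Pr(\mathcal A)/\sqrt n)$. ∎

Let $N$ count the central codewords with $\ell(x)\ge0$. The mean of $N$ is inflated by matrices whose checks agree unusually well with the received word. We remove this effect by weighting the matrices, in the spirit of small subgraph conditioning for random graphs. The weight uses the polynomial
$$\phi(t)=\sum_{p=0}^3\phi_pt^p=1-t+t^2-\tfrac12t^3,$$
which approximates $1/(1+t)$ near zero and lies between $\frac12$ and $\frac72$ on $[-1,1]$.

For a free row $b$, let $j_b\in\{j,j+1\}$ be its number of sampled indices. Let $t_b$ and $x_b$ be the products of $\tau_i$ and of $x_i$ over those indices, with multiplicity. Define
$$\tilde Z=-\sum_b\log\phi(t_b),\qquad u_p=\frac1n\sum_i\tau_i^p,\qquad v_p=\frac1n\sum_ix_i\tau_i^p .$$

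Call $\boldsymbol\tau$ *typical* if $|u_p-\mathbb E\tau^p|\le j^{-2}$ for $1\le p\le4$. When $\kappa=1$, fix a compact subinterval of $(0,1)$ that contains $|\tau|$ with positive probability, and require in addition that it contain at least $cn$ of the $|\tau_i|$. By Hoeffding's inequality, $\boldsymbol\tau$ is atypical with probability $O(n^{-1/2})$.

*Lemma 4.2:* For typical $\boldsymbol\tau$,
$$\mathbb E[N2^{-\tilde Z}\mid\boldsymbol\tau]\le n^{-\kappa/2}\,2^{\,n-m-T+O(1+\mu/j)},\tag{9}$$
$$\mathbb E[\tilde Z\mid\boldsymbol\tau]\le\mu+O(\mu/j),\qquad \operatorname{Var}(\tilde Z\mid\boldsymbol\tau)=O(\mu).\tag{10}$$

*Proof:* The word $x$ satisfies row $b$ exactly when $(1+x_b)/2=1$. Averaging over the indices of that row,
$$\mathbb E\bigl[(1+x_b)\phi(t_b)\mid\boldsymbol\tau\bigr]=G_b,\qquad G_b=\sum_{p=0}^3\phi_p\bigl(u_p^{j_b}+v_p^{j_b}\bigr).$$
Put $F=3M|v_0|^{j-1}+\sum_b(G_b-1)$, and consider the product probability measure
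$$\nu(x)=\prod_i\frac{1+x_i\tau_i}2=2^{-n+T+\ell(x)}.$$
The layers and the free rows are independent, and $0\le G_b\le e^{G_b-1}$. So Lemma 4.1 gives
$$\mathbb E[N2^{-\tilde Z}\mid\boldsymbol\tau]\le A\,2^{n-m-T}\,\mathbb E_\nu\bigl[e^F2^{-\ell}\,1\{\ell\ge0,\ x\text{ central}\}\bigr].\tag{11}$$

Under $\nu$, the mean of $v_p$ is $u_{p+1}$. Let $\mathcal G$ be the event that $|v_p-u_{p+1}|\le j^{-2}$ for $0\le p\le3$. On $\mathcal G$, the numbers $u_1,u_2,v_0,v_1$ are within $2j^{-2}$ of $g$, and $u_3,v_2,v_3$ are within $2j^{-2}$ of $g_2$. At these nominal values, $G_b$ equals
$$\bigl(1-g^{j_b}+g^{j_b}-\tfrac12g_2^{j_b}\bigr)+\bigl(g^{j_b}-g^{j_b}+g_2^{j_b}-\tfrac12g_2^{j_b}\bigr)=1 .$$
Consequently, on $\mathcal G$ we have $G_b-1=O(g^j/j)$ and $F=O(ng^j/j)=O(\mu/j)$.

For any central $x$, we have $|v_0|\le1-2\alpha$, and $|u_p|,|v_p|\le\sqrt{u_2}$ for $p\ge1$. All these numbers are at most some constant $\rho<1$, so $F\le An\rho^j$. Hoeffding's inequality gives $\nu(\mathcal G^c)\le8e^{-n/(2j^4)}$. For large $j$, the event $\mathcal G^c$ therefore contributes at most $8e^{-n/(4j^4)}\le n^{-1/2}$ to the expectation in (11).

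To finish the proof of (9), we need $\mathbb E_\nu[2^{-\ell}1\{\ell\ge0\}]=O(n^{-\kappa/2})$. This is trivial for $\kappa=0$. For $\kappa=1$, at least $cn$ of the independent summands of $\ell$ are uniformly bounded and have variances bounded below. Condition on the others and apply the Berry–Esseen theorem. Every unit interval then has probability $O(n^{-1/2})$, and summing a geometric series gives the bound.

For (10), first let $\kappa=1$. Uniformly on $[-1,1]$,
$$-\ln\phi(t)=t-\tfrac12t^2-\tfrac16t^3+O(t^4).$$
The conditional mean of $t_b^p$ is $u_p^{j_b}$, and $g_2<g$. So row $b$ contributes $\frac{g^{j_b}}{2\ln2}(1+O(1/j))$ to the conditional mean of $\tilde Z$. If $\kappa=0$, then $-\log\phi(t_b)=t_b$, and the contribution is $g^{j_b}(1+O(1/j))$. In both cases it is at most $\psi(j_b)(1+O(1/j))$, and
$$\sum_b\psi(j_b)\le m'\psi(a_R)+\psi(j)\le\mu .$$
Finally, the free rows are independent and $|\log\phi(t)|\le A|t|$. The conditional variance is thus at most $Amu_2^j=O(\mu)$. ∎

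### 4.4 Proof of Theorem 2.3

For a sufficiently large constant $A_1$, put
$$s=T-(n-m)+\frac\kappa2\log n-\mu-A_1(1+\mu/j).$$
Suppose that $\boldsymbol\tau$ is typical and $s>0$, and take $z=\mathbb E[\tilde Z\mid\boldsymbol\tau]+s/2$. By Lemma 4.2 and the inequalities of Chebyshev and Markov,
$$\begin{aligned}
\mathbb P(N\ge1\mid\boldsymbol\tau)&\le\mathbb P(\tilde Z>z\mid\boldsymbol\tau)+2^z\,\mathbb E[N2^{-\tilde Z}\mid\boldsymbol\tau]\\
&\le\frac{A\mu}{s^2}+2^{-s/2}=O\Bigl(\frac{1+\mu}{s^2}\Bigr).
\end{aligned}$$
Use this bound for $s>\sqrt{1+\mu}$, and the trivial bound otherwise. Since $s$ is a constant shift of $T$, summing over unit intervals with (2) gives
$$\mathbb P(N\ge1)\le\mathbb P(s\le0)+O\bigl(\sqrt{(1+\mu)/n}\bigr).$$
Apply (2) to the first term and add the contribution of Section 4.2. The bound of Theorem 2.3 then holds on average over the ensemble, and hence for some matrix in it. ∎

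## 5 The Finite-Length Tradeoff

*Proof of Theorem 2.1:* It suffices to treat $d\le2\log_{1/g}n$. At and above this value $D\le1$, so larger densities are covered by the monotonicity of $k^*$ and the bound $k^*\le K_n+O(1)$.

For the upper bound, take an admissible code of dimension $k$, and let $\mathcal H$ consist of $n-k$ independent rows of its matrix. Since $\psi$ is convex and decreasing,
$$D_{\mathcal H}\ge(n-k)\,\psi\Bigl(\frac{\Delta k}{n-k}\Bigr).$$
The right side decreases with $k$, and $k\le nC+O(\sqrt n)$. As $d\sqrt{D/n}$ is bounded, we get
$$D_{\mathcal H}\ge D\bigl(1-O(d/\sqrt n)\bigr)\ge D-O(\sqrt D).$$
The function $y-A\sqrt{y\log n}$ increases for $y\ge A^2\log n$. So Theorem 2.2 gives the claim when $D$ exceeds a sufficiently large multiple of $\log n$. For smaller $D$ we have $D=O(\sqrt{D\log n})$, and $k\le K_n+O(1)$ suffices.

For the lower bound, let $A_2$ be a large constant and set
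$$k=\bigl\lfloor K_n-D-A_2(1+\sqrt D+D/d)\bigr\rfloor,\qquad m=n-k,\qquad a_R=\frac{\Delta k}m .$$
Given $A_2$, choose $\Delta_0$ and $n_0$ large enough that $A_2\le d$ and $A_2(1+\sqrt D)\le\sqrt n$. Then, with implied constants independent of $A_2$,
$$\frac kn=C+O(n^{-1/2}+g^d),\qquad a_R=d+O(1/d),\qquad \mu=D\bigl(1+O(1/d)\bigr).$$
In particular, Theorem 2.3 applies once $\Delta_0$ and $n_0$ are large. For large $A_2$, the argument of $Q$ in that theorem is at least
$$Q^{-1}(\delta)+\frac{A_2(1+\sqrt D)}{\sqrt{nV}} .$$
The last fraction is at most $V^{-1/2}$. The error probability is therefore at most
$$\delta-\frac{cA_2(1+\sqrt D)}{\sqrt n}+\frac{A(1+\sqrt D)}{\sqrt n},$$
which is at most $\delta$ for large $A_2$. The code has dimension at least $k$, and its matrix has at most $\Delta k$ ones. ∎

*Proof of Corollary 2.1:* By Theorem 2.1, $|K_n-k^*|=O(1+D)$. Also, $K_n-k^*\ge D/2$ whenever $D/\log n$ exceeds a constant. Since $D$ has order $ng^d$, this gives the equivalences in (a) and (b), and statement (c). If $D/\sqrt n\to\lambda<\infty$, then $d\to\infty$ and both remainders in Theorem 2.1 are $o(\sqrt n)$. This gives the formula in (a). ∎

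*Proof of Corollary 2.2:* For $n=\lceil\beta n_\varepsilon\rceil$,
$$K_n-(1-\varepsilon)nC=(1+o(1))\,n\varepsilon C(1-\beta^{-1/2}),$$
and this has order $\sqrt n$. The density in the corollary, without its $o(1)$ term, makes $D$ equal to $n\varepsilon C(1-\beta^{-1/2})$. Raising or lowering that density by a fixed amount changes $D$ by a bounded factor that stays away from one, while the remainders in Theorem 2.1 remain $o(\sqrt n)$. For small $\varepsilon$, the target rate is therefore achievable at the higher density. It is not achievable at the lower density, nor, by monotonicity, at any smaller one. ∎
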